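\documentclass[11pt]{article}
\usepackage[a4paper, total={6.7in, 8.7in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{method}{Method}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\B}{\mathcal B}
\newcommand{\PP}{\mathcal P}
\newcommand{\GG}{\mathcal G}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Sharp Convergence Conditions for Generalized Shift-Splitting Iterations
for Double Saddle Point Problems with Positive Real Diagonal Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

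\begin{document}
\maketitle

\begin{abstract}
We study the generalized shift-splitting (GSS) iteration of Ahmad and Khatun for double saddle point problems whose two leading diagonal blocks have positive definite symmetric parts and whose combined constraint block has full row rank. Their convergence condition never admits a weight $\omega<1/2$. For positive definite shifts, we obtain an explicit threshold that is always below $1/2$ and is the best possible in terms of two generalized eigenvalues formed from the blocks. For $\omega>1/2$, we allow the first two shifts to be positive semidefinite and the third to be symmetric indefinite. The resulting criterion is necessary and sufficient for symmetric diagonal blocks, and it remains sufficient for nonsymmetric ones after inserting a factor $3/4$, which cannot be increased. For $\omega>1/2$ we also treat the inexact iteration with a symmetric positive definite approximation of the Schur complement. There we determine the best constant in a family of convergence conditions that do not involve the skew-symmetric parts of the blocks.
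\end{abstract}

\section{Introduction}
Let $n$, $m$ and $l$ be positive integers. This paper concerns the double saddle point problem (DSPP)
\begin{equation}\label{DSPP}
\B\bm u=\bm b,\qquad \B=\mat{A&0&B^T\\0&D&C\\-B&-C^T&0},
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{m\times n}$, $C\in\R^{l\times m}$ and $D\in\R^{l\times l}$. The blocks $A$ and $D$ need not be symmetric. We assume that their symmetric parts $A_H$ and $D_H$ are symmetric positive definite (SPD) and that $[B~~C^T]$ has full row rank. Such systems arise in PDE-constrained optimization and in incompressible flow; see \cite{BGL,BG}.

Shift-splitting iterations go back to Bai, Yin and Su \cite{BYS}. They were adapted to two-by-two block saddle point problems in \cite{CDN,SMH}, and versions for a nonsymmetric leading block were studied in \cite{CLY,HWXC}. For the DSPP, Ahmad and Khatun \cite{AK} introduced the generalized shift-splitting (GSS) iteration, whose splitting matrix is
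\[
\Theta+\omega\B,\qquad \Theta=\diag(\alpha P,\beta Q,\tau R),
\]
where $\alpha,\beta,\tau,\omega>0$ and $P,Q,R$ are SPD. Their main result \cite[Theorem 4.1]{AK} assumes that $B$ and $C$ both have full row rank, and asserts convergence when
\begin{equation}\label{AKcond}
\omega\ge\max\Big\{\frac12-\frac{\lambda_{\min}(\widetilde\Theta)}{\vartheta(\Theta^{-1}\B)^2},\,0\Big\},
\qquad \widetilde\Theta=\frac{\Theta^{-1}\B+\B^T\Theta^{-1}}2 .
\end{equation}
The last diagonal block of $\widetilde\Theta$ is zero, so $\lambda_{\min}(\widetilde\Theta)\le0$. Hence \eqref{AKcond} never admits a weight below $1/2$, and what is established in \cite{AK} is convergence for $\omega\ge1/2$. An exact criterion appears in the proof of that theorem and, for a related block structure, in \cite[Theorem 3.1]{AKpess}, but it requires all eigenvalues of the nonsymmetric matrix $\Theta^{-1}\B$. An inexact variant, in which the Schur complement is approximated, is also proposed in \cite{AK}, without a convergence analysis.

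The inexact variant is a block factorization method of the type introduced by Bank, Welfert and Yserentant \cite{BWY}. For symmetric problems such methods are analyzed in \cite{Zul,CW}, and Uzawa methods for nonsymmetric problems are analyzed in \cite{BPV}. Indefinite shifts have a counterpart in convex optimization, where indefinite proximal terms and tight step size conditions for primal-dual methods are known; see \cite{MCJH,BUG} and the references there. In the linear case, those results correspond to symmetric diagonal blocks.

To describe our results, put
\begin{equation}\label{blocks}
F=\diag(A,D),\quad H=\diag(A_H,D_H),\quad E=[B~~C^T],\quad \Lambda=\diag(\alpha P,\beta Q),\quad \delta=\omega-\tfrac12 .
\end{equation}
For $c\ge0$ with $H\succ c\Lambda$, let
\begin{equation}\label{Sc}
S_c=E(H-c\Lambda)^{-1}E^T=B(A_H-c\alpha P)^{-1}B^T+C^T(D_H-c\beta Q)^{-1}C .
\end{equation}
Our contributions are the following.
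\begin{itemize}
\item For SPD shifts, the GSS iteration converges for every positive weight with
\[
\omega\ge\frac12-\frac{2}{L+4M+\sqrt{L^2+4LM}},
\]
where $L=\lambda_{\max}(\Lambda^{-1}F^TH^{-1}F)$ and $M=\lambda_{\max}((\tau R)^{-1}S_0)$. This improves \eqref{AKcond} strictly for every problem, and no better threshold exists in terms of $L$ and $M$ (Theorems \ref{th:small} and \ref{th:threshold}).
\item Let $\omega>1/2$, $P,Q\succeq0$, and let $R$ be symmetric but possibly indefinite. The iteration converges if the symmetric part of $\tau R+\frac34\delta^2E(\Lambda+\delta F)^{-1}E^T$ is positive definite, and $3/4$ is the best constant. If $A$ and $D$ are symmetric, the same condition with $1$ in place of $3/4$ is necessary and sufficient (Theorem \ref{th:indef}).
\item Let $\omega>1/2$, $P,Q\succeq0$ and $H\succ c\Lambda$. We find the least $\gamma$ for which $\widehat S\succ\gamma S_c$ guarantees convergence of the inexact iteration with an SPD Schur complement approximation $\widehat S$. It is finite for every $c>0$, and it equals $1/2$ exactly when $4(2\omega-1)c(1+\omega c)(1+2\omega c)\ge1$. For $c=0$ no finite constant works, although $1/2$ suffices for symmetric blocks (Theorems \ref{th:inexact} and \ref{th:gamma}, Corollary \ref{cor:sym}).
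\end{itemize}
Optimality of a constant always refers to the worst case over the stated class of problems. The first result starts from the usual reduction to a scalar quadratic equation, as in \cite{BW,BS}. The other two apply Harnack's inequality and the Schwarz--Pick lemma to a positive real function attached to the problem. The idea of deciding worst-case stability by hyperbolic geometry comes from robust control \cite{KT}. We are not aware of an earlier use of it for shift-splitting methods.

Section \ref{sec:prelim} collects properties of the blocks. Section \ref{sec:method} defines the iterations and gives two lemmas used throughout. Sections \ref{sec:small}, \ref{sec:indef} and \ref{sec:inexact} prove the three results in turn. Section \ref{sec:param} discusses parameter choices, and Section \ref{sec:conc} concludes.

\vspace{2mm}
\noindent\textbf{Notation.} We write $\vartheta(X)$ for the spectral radius of $X$, and $\lambda_{\min}(X)$ and $\lambda_{\max}(X)$ for its extreme eigenvalues when the spectrum is real. For real $X$, $X_H=(X+X^T)/2$. The symbols $x^*$, $\Re$, $\Im$ and $\otimes$ denote the conjugate transpose, the entrywise real and imaginary parts, and the Kronecker product. For Hermitian matrices, $X\succ Y$ ($X\succeq Y$) means that $X-Y$ is positive definite (semidefinite). We put $\Pi_a=\{s\in\CC:\Re s>a\}$. Finally,
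\[
J=\mat{0&-1\\1&0},\qquad z_0=\mat{1\\-i},\qquad\text{so that } Jz_0=iz_0 .
\]

\section{Solvability of the DSPP and properties of its blocks}\label{sec:prelim}
Throughout the paper, $H\succ0$, $E$ has full row rank, and $\Lambda$ is symmetric positive semidefinite. We call a problem \emph{standard} if, in addition, $n\ge m\ge l$, both $B$ and $C$ have full row rank, and $P$ and $Q$ are SPD. These are the hypotheses placed on those matrices in \cite{AK}. All our counterexamples are standard.

The following fact is well known \cite{BGL}.
\begin{proposition}\label{prop:nonsing}
The matrix $\B=\mat{F&E^T\\-E&0}$ is nonsingular.
\end{proposition}
\begin{proof}
If $Fx+E^Tz=0$ and $Ex=0$ for real $x$ and $z$, then $x^THx=0$. Thus $x=0$, and $E^Tz=0$ gives $z=0$.
\end{proof}

Our analysis uses the rational matrix function
\[
\Phi(s)=E(s\Lambda+F)^{-1}E^T .
\]
\begin{proposition}\label{prop:PR}
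Let $c\ge0$ and $H\succ c\Lambda$. Let $0\ne z\in\CC^m$ and $\varphi(s)=z^*\Phi(s)z$. If $\Re s\ge-c$, then $s\Lambda+F$ is nonsingular and
\[
\Re\varphi(s)>0,\qquad \Re\frac1{\varphi(s)}\ge\frac1{z^*S_cz}.
\]
\end{proposition}
\begin{proof}
The Hermitian part of $s\Lambda+F$ is at least $H-c\Lambda\succ0$, so this matrix is nonsingular. Put $w=E^Tz\ne0$ and $y=(s\Lambda+F)^{-1}w$. Then
\begin{equation}\label{phiy}
\varphi(s)=w^*y=\bar s\,y^*\Lambda y+y^*F^Ty ,
\end{equation}
and hence $\Re\varphi(s)\ge y^*(H-c\Lambda)y>0$. By the Cauchy--Schwarz inequality,
$|\varphi(s)|^2\le(z^*S_cz)\,y^*(H-c\Lambda)y\le(z^*S_cz)\,\Re\varphi(s)$.
\end{proof}

We also need three classical results \cite{Con,Gar}. For $s_1,s_2\in\Pi_a$, define the pseudo-hyperbolic distance
\[
d_a(s_1,s_2)=\frac{|s_1-s_2|}{|s_1+\bar s_2-2a|}<1 .
\]
\begin{itemize}
\item \emph{Harnack's inequality.} If $U$ is positive and harmonic on $\Pi_0$, then $U(s_1)\ge\frac{1-d}{1+d}U(s_2)$, where $d=d_0(s_1,s_2)$.
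\item \emph{The Schwarz--Pick lemma.} A holomorphic map $\Pi_a\to\Pi_{a'}$ does not increase the pseudo-hyperbolic distance. If $d_a(s_1,s_2)=d_{a'}(j_1,j_2)$, then some conformal bijection $\Pi_a\to\Pi_{a'}$ takes $s_1$ to $j_1$ and $s_2$ to $j_2$.
\item \emph{Hurwitz's theorem.} Suppose that holomorphic functions on a domain converge locally uniformly to a limit that is not identically zero. Then every zero of the limit is a limit of zeros of these functions.
\end{itemize}

\section{The exact and inexact GSS iterative methods}\label{sec:method}
A single scheme covers all the iterations considered here.

\begin{method}\label{method}
Let $\omega>0$ and $T\in\R^{m\times m}$, and put $\Theta=\diag(\Lambda,T)$ and $\PP=\Theta+\omega\B$. Starting from $\bm u^{(0)}$, compute
\[
\bm u^{(k+1)}=\bm u^{(k)}+\PP^{-1}(\bm b-\B\bm u^{(k)}),\qquad k=0,1,2,\ldots
\]
\end{method}
We say that the method \emph{converges} if $\PP$ is nonsingular and $\GG=I-\PP^{-1}\B$ satisfies $\vartheta(\GG)<1$. Equivalently, the iterates are well defined and tend to the solution of \eqref{DSPP} from every initial vector.

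The GSS iteration is the case $T=\tau R$. The further choices $P=0$ and $P=Q=0$ give the relaxed splittings RGSS-I and RGSS-II of \cite{AK}. The inexact GSS splitting of \cite[Remark 3.2]{AK} replaces the Schur complement in the block factorization of $\PP$ by a matrix $\widehat S$. With $F_\omega=\Lambda+\omega F$, its splitting matrix is
\[
\mat{I&0\\-\omega EF_\omega^{-1}&I}\mat{F_\omega&0\\0&\widehat S}\mat{I&\omega F_\omega^{-1}E^T\\0&I}
=\mat{F_\omega&\omega E^T\\-\omega E&\widehat S-\omega^2EF_\omega^{-1}E^T}.
\]
The inexact iteration is therefore Method \ref{method} with
\begin{equation}\label{Tinexact}
T=\widehat S-\omega\Phi(1/\omega).
\end{equation}
We take $\widehat S$ to be SPD, as is the diagonal approximation used in the experiments of \cite{AK}. The matrix \eqref{Tinexact} can then be both indefinite and nonsymmetric.

The first lemma restates the eigenvalue criterion of \cite{AK,AKpess} in a form that does not require $\Theta$ to be invertible.

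\begin{lemma}\label{lem:pencil}
Method \ref{method} converges if and only if $\Theta+\zeta\B$ is nonsingular whenever $\Re\zeta\ge\delta$. For $\omega>1/2$, this holds if and only if
\[
\Sigma(\zeta)=T+\zeta\Phi(1/\zeta)
\]
is nonsingular whenever $\Re\zeta\ge\delta$. If $\PP$ is nonsingular and a singular point has $\Re\zeta>\delta$, then $\vartheta(\GG)>1$.
\end{lemma}
\begin{proof}
The point $\zeta=\omega$ accounts for the nonsingularity of $\PP$. Assume that $\PP$ is nonsingular. By Proposition \ref{prop:nonsing}, $1$ is not an eigenvalue of $\GG$. For $\lambda\ne1$,
\[
\lambda I-\GG=(\lambda-1)\PP^{-1}(\Theta+\zeta\B),\qquad \zeta=\omega+\frac1{\lambda-1}.
\]
This substitution maps $\{|\lambda|\ge1,\ \lambda\ne1\}$ onto $\{\Re\zeta\ge\delta,\ \zeta\ne\omega\}$, and $|\lambda|>1$ corresponds to $\Re\zeta>\delta$. If $\Re\zeta>0$, then $\Lambda+\zeta F$ is nonsingular by Proposition \ref{prop:PR}, and its Schur complement in $\Theta+\zeta\B$ is $\Sigma(\zeta)$.
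\end{proof}

The second lemma turns small complex examples into real standard problems.

\begin{lemma}\label{lem:real}
Let $c\ge0$, $F_0\in\CC^{k\times k}$ and $0\ne w_0\in\R^k$, and let $\Lambda_0\succeq0$ be real and diagonal. Assume that $H_0=(F_0+F_0^*)/2\succeq c\Lambda_0$ and that $s\Lambda_0+F_0$ is nonsingular on $\Pi_0$. Put $\varphi_0(s)=w_0^T(s\Lambda_0+F_0)^{-1}w_0$. For all small $\xi>0$ there is a standard problem with $n=2k$, $m=l=2$ and $H\succ c\Lambda$ such that:
\begin{itemize}
\item[(i)] $\Phi(s)z_0=\varphi_\xi(s)z_0$, where $\varphi_\xi\to\varphi_0$ locally uniformly on $\Pi_0$ as $\xi\to0$;
\item[(ii)] $\Phi(s)_H=\Re\varphi_\xi(s)\,I_2$ for real $s>0$;
\item[(iii)] $S_c=\big(w_0^T(H_0-c\Lambda_0+\xi I)^{-1}w_0+\xi^2/(1-c\xi)\big)I_2$.
\end{itemize}
\end{lemma}
\begin{proof}
Take
\begin{gather*}
A=\Re F_0\otimes I_2+\Im F_0\otimes J+(1+c)\xi I,\qquad \alpha P=\Lambda_0\otimes I_2+\xi I,\\
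B=w_0^T\otimes I_2,\qquad D=I_2,\qquad \beta Q=C=\xi I_2 .
\end{gather*}
On the subspace $\CC^k\otimes z_0$, the matrices $A$, $\alpha P$ and $A_H-c\alpha P$ act as $F_0+(1+c)\xi I$, $\Lambda_0+\xi I$ and $H_0-c\Lambda_0+\xi I\succ0$, respectively. On its orthogonal complement $\CC^k\otimes\bar z_0$ they act as the complex conjugates of these matrices. Hence the problem is standard and $H\succ c\Lambda$ when $c\xi<1$. Since $B^Tz_0=w_0\otimes z_0$ and $B(x\otimes z_0)=(w_0^Tx)z_0$, we obtain (iii), and also (i) with
\[
\varphi_\xi(s)=w_0^T\big(s\Lambda_0+F_0+\xi(s+1+c)I\big)^{-1}w_0+\frac{\xi^2}{1+\xi s}.
\]
For real $s>0$, the real matrix $\Phi(s)$ has the orthogonal eigenvectors $z_0$ and $\bar z_0$, with conjugate eigenvalues. This gives (ii).
\end{proof}

\section{Convergence analysis for positive definite shifts}\label{sec:small}
In this section $\Lambda$ and $T=\tau R$ are SPD. Put $N=F-H$ and $\Gamma=N^TH^{-1}N$, so that $H+\Gamma=F^TH^{-1}F$. Let
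\begin{equation}\label{LM}
\eps=\tfrac12-\omega,\qquad L=\lambda_{\max}\big(\Lambda^{-1}(H+\Gamma)\big),\qquad M=\lambda_{\max}(T^{-1}S_0).
\end{equation}

\begin{theorem}\label{th:small}
Assume that $A_H$, $D_H$, $P$, $Q$ and $R$ are SPD and that $E$ has full row rank. The GSS iteration converges if $\omega\ge1/2$. It also converges if $0<\omega<1/2$ and
\begin{equation}\label{three}
2\eps M<1,\qquad \eps(H+\Gamma)\prec\Lambda,\qquad
\eps(1-\eps M)\Big(H+\frac{\Gamma}{(1-2\eps M)^2}\Big)\prec\Lambda .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:pencil}, we must show that $\Re\mu>\eps$ whenever $\Theta-\mu\B$ is singular. Clearly $\mu\ne0$. Eliminating the last block shows that $\Theta-\mu\B$ is singular exactly when
\begin{equation}\label{QEP}
(\Lambda-\mu F+\mu^2E^TT^{-1}E)x=0
\end{equation}
for some $0\ne x\in\CC^{n+l}$. Normalize $x^*\Lambda x=1$, and write
\[
x^*Fx=h+it,\qquad x^*E^TT^{-1}Ex=\sigma h,\qquad \mu=a+ib .
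\]
Here $h>0$, and $0\le\sigma\le M$ because $H^{-1}E^TT^{-1}E$ and $T^{-1}S_0$ have the same nonzero eigenvalues. The Cauchy--Schwarz inequality gives $t^2=|x^*Nx|^2\le h\,x^*\Gamma x$.

From \eqref{QEP} we get $h+it=1/\mu+\sigma h\mu$, that is,
\begin{equation}\label{reim}
h=a\big(|\mu|^{-2}+\sigma h\big),\qquad t=b\big(\sigma h-|\mu|^{-2}\big).
\end{equation}
Thus $a>0$, which settles the case $\omega\ge1/2$.

Now assume \eqref{three}, and suppose that $a\le\eps$. Then $\theta=a\sigma$ lies in $[0,\eps M]\subset[0,1/2)$, and \eqref{reim} gives
\[
|\mu|^{-2}=\frac{h(1-\theta)}a,\qquad b=-\frac{at}{h(1-2\theta)} .
\]
Consequently,
\[
1=|\mu|^{-2}(a^2+b^2)=a(1-\theta)\Big(h+\frac{t^2}{h(1-2\theta)^2}\Big)
\le\eps\Big((1-\theta)\,x^*Hx+\frac{1-\theta}{(1-2\theta)^2}\,x^*\Gamma x\Big).
\]
For fixed $x$, the last expression is convex in $\theta\in[0,1/2)$, because
\[
\frac{1-\theta}{(1-2\theta)^2}=\frac1{2(1-2\theta)}+\frac1{2(1-2\theta)^2}.
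\]
By \eqref{three} it is less than $1$ at $\theta=0$ and at $\theta=\eps M$, hence on the whole interval between them. This is a contradiction.
\end{proof}

Each matrix inequality in \eqref{three} splits into a condition on $(A,\alpha P)$ and one on $(D,\beta Q)$. The next result shows that the three conditions describe the convergence range exactly on a family of problems.

\begin{proposition}\label{prop:family}
Let $h,M>0$ and $\nu\ge0$, and consider the standard problem
\[
A=D=h(I_2+\nu J),\qquad B=C=\sqrt{hM/2}\,I_2,\qquad \Theta=I .
\]
Its constants in \eqref{LM} are $L=h(1+\nu^2)$ and $M$. For $0<\omega<1/2$, the GSS iteration for this problem converges if and only if \eqref{three} holds.
\end{proposition}
\begin{proof}
We have $H=hI$, $\Gamma=h\nu^2I$ and $S_0=MI$, which gives the constants. Taking $x=[z_0^T,-z_0^T]^T$ and $x=[z_0^T,z_0^T]^T$ in \eqref{QEP} shows that $\Theta-\mu\B$ is singular whenever
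\begin{equation}\label{scalarQ}
1-h(1+i\nu)\mu+\sigma h\mu^2=0,\qquad \sigma\in\{0,M\}.
\end{equation}
It suffices to find a root with $\Re\mu\le\eps$ when \eqref{three} fails.

If $2\eps M\ge1$, take $\sigma=M$. The real parts of the two roots add up to $1/M\le2\eps$, so one of them is at most $\eps$. If the second condition fails, take $\sigma=0$. The root then has real part $1/L\le\eps$.

If the first condition holds and the third fails, then by continuity some $a\in(0,\eps]$ satisfies
\[
a(1-aM)h\Big(1+\frac{\nu^2}{(1-2aM)^2}\Big)=1 .
\]
The number $\mu=a-ia\nu/(1-2aM)$ has $|\mu|^{-2}=h(1-aM)/a$. It therefore satisfies \eqref{reim} with $t=h\nu$ and $\sigma=M$, and so solves \eqref{scalarQ}.
\end{proof}

\begin{theorem}\label{th:threshold}
Fix $L,M,\omega>0$. Consider all DSPPs with $A_H,D_H\succ0$ and $E$ of full row rank, together with SPD shifts, for which the constants in \eqref{LM} are $L$ and $M$.
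\begin{itemize}
\item[(i)] The GSS iteration converges for all of them if and only if
\[
\omega\ge\omega_*:=\frac12-\frac{2}{L+4M+\sqrt{L^2+4LM}} .
\]
\item[(ii)] It converges for all of those with symmetric $A$ and $D$ if and only if
\[
\omega>\frac12-\frac1{\max\{L,2M\}} .
\]
\end{itemize}
Both statements remain true when only standard problems are considered.
\end{theorem}
\begin{proof}
By Theorem \ref{th:small} we may assume $\eps>0$.

(i) The number $1/2-\omega_*$ is the smaller root of the quadratic
\[
(1-2\eps M)^2-\eps L(1-\eps M)=1-(L+4M)\eps+M(L+4M)\eps^2 ,
\]
and this quadratic is negative at $\eps=1/(2M)$. Hence $\omega\ge\omega_*$ is equivalent to
\begin{equation}\label{equiv}
2\eps M<1\quad\text{and}\quad \eps LK\le1,\qquad\text{where } K=\frac{1-\eps M}{(1-2\eps M)^2}.
\end{equation}
Assume \eqref{equiv}. Then $K>1$. Since $H\succ0$, the left-hand sides of both matrix inequalities in \eqref{three} are strictly below $\eps K(H+\Gamma)$, and $\eps K(H+\Gamma)\preceq\eps KL\Lambda\preceq\Lambda$. Thus Theorem \ref{th:small} applies.

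Conversely, assume that \eqref{equiv} fails, and use Proposition \ref{prop:family} with $h=L/(1+\nu^2)$. If $2\eps M\ge1$, the iteration does not converge for any $\nu$. Otherwise $\eps LK>1$. As $\nu\to\infty$, the left-hand side of the third condition in \eqref{three} tends to $\eps LK\,I$, so that condition fails for large $\nu$.

(ii) If $\Gamma=0$, then \eqref{three} reduces to $2\eps M<1$ and $\eps L<1$. Apply Theorem \ref{th:small}, and Proposition \ref{prop:family} with $\nu=0$ and $h=L$.
\end{proof}

\section{Convergence analysis for relaxed and indefinite shifts}\label{sec:indef}
When $\omega>1/2$, the shifts need not be positive definite. The amount of indefiniteness allowed in the third shift is governed by the matrix
\[
Z=\delta\,\Phi(1/\delta)=\delta^2\big(B(\alpha P+\delta A)^{-1}B^T+C^T(\beta Q+\delta D)^{-1}C\big).
\]
By Proposition \ref{prop:PR}, $Z_H\succ0$.

\begin{theorem}\label{th:indef}
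Assume that $A_H,D_H\succ0$, that $E$ has full row rank, that $P,Q\succeq0$, and that $T$ is symmetric. Let $\omega>1/2$.
\begin{itemize}
\item[(i)] If $T+\frac34Z_H\succ0$, then Method \ref{method} converges.
\item[(ii)] For every $\gamma>3/4$ there are a standard problem and a symmetric $T$ such that $T+\gamma Z_H\succ0$, $\PP$ is nonsingular, and $\vartheta(\GG)>1$.
\item[(iii)] If $A$ and $D$ are symmetric, then Method \ref{method} converges if and only if $T+Z\succ0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Suppose that $\Sigma(\zeta)z=0$ with $z\ne0$ and $\Re\zeta\ge\delta$. Put $\eta=1/\zeta$, $r=1/\delta$ and $\varphi(s)=z^*\Phi(s)z$. Then
\begin{equation}\label{scalarT}
\eta\,z^*Tz+\varphi(\eta)=0 .
\end{equation}
The function $U=\Re\varphi$ is positive and harmonic on $\Pi_0$. Since $z^*Tz$ is real, \eqref{scalarT} and Harnack's inequality give
\[
-z^*Tz=\frac{U(\eta)}{\Re\eta}\ge\frac{U(r)}{\Re\eta}\cdot\frac{|\eta+r|-|\eta-r|}{|\eta+r|+|\eta-r|}
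=\frac{4r\,U(r)}{(|\eta+r|+|\eta-r|)^2}.
\]
The condition $\Re\zeta\ge\delta$ means that $|\eta|^2\le r\Re\eta$. By the Cauchy--Schwarz inequality,
\[
(|\eta+r|+|\eta-r|)^2\le\tfrac43\big(|\eta+r|^2+3|\eta-r|^2\big)
=\tfrac{16}3\big(r^2+|\eta|^2-r\Re\eta\big)\le\tfrac{16}3r^2 .
\]
Thus $-z^*Tz\ge\frac34U(r)/r=\frac34z^*Z_Hz$, contrary to the hypothesis. Lemma \ref{lem:pencil} gives convergence.

(ii) Since $4\gamma-2>1$, we can choose $r\in(1/\omega,1/\delta)$ with $(4\gamma-2)r^2>\delta^{-2}$. Take $T=-I_2/(4r^2)$, and apply Lemma \ref{lem:real} with $c=0$ and
\[
F_0=\diag\big(i\sqrt2\,r,\,-\tfrac65i\sqrt2\,r\big),\qquad \Lambda_0=\diag(1,0),\qquad w_0=[1,1]^T .
\]
This gives
\[
\varphi_0(s)=\frac1{s+i\sqrt2\,r}+\frac{5\sqrt2\,i}{12r},\qquad
\theta\,\Re\varphi_0(1/\theta)=\frac1{\theta^{-2}+2r^2}\quad(\theta>0).
\]
By the choice of $r$, both $\gamma\delta\,\Re\varphi_0(1/\delta)$ and $\omega\,\Re\varphi_0(1/\omega)$ exceed $1/(4r^2)$. For small $\xi$ we therefore have $T+\gamma Z_H\succ0$ and $\Sigma(\omega)_H\succ0$. The second inequality makes $\PP$ nonsingular.

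At $\eta_0=r(2+i\sqrt2)/3$ we have
\[
\varphi_0(\eta_0)=\frac{2-4\sqrt2\,i}{12r}+\frac{5\sqrt2\,i}{12r}=\frac{\eta_0}{4r^2},
\qquad \Re\frac1{\eta_0}=\frac1r>\delta .
\]
So the function $\zeta\varphi_0(1/\zeta)-1/(4r^2)$ has a zero in $\Pi_\delta$, and it does not vanish at $\zeta=\omega$. By Hurwitz's theorem, for small $\xi$ there is $\zeta\in\Pi_\delta$ with $\Sigma(\zeta)z_0=0$. Lemma \ref{lem:pencil} gives $\vartheta(\GG)>1$.

(iii) Let $F=H$, and suppose that $\Sigma(\zeta)z=0$ with $z\ne0$ and $\Re\zeta>0$. By \eqref{phiy}, equation \eqref{scalarT} becomes
\[
\eta\,z^*Tz+\bar\eta\,y^*\Lambda y+y^*Hy=0,\qquad y\ne0 .
\]
If $\eta$ is not real, the imaginary part gives $z^*Tz=y^*\Lambda y\ge0$. The real part of the left-hand side is then positive, which is impossible. Hence only real $\zeta\ge\delta$ need be considered.

For such $\zeta$, the matrix $\Sigma(\zeta)$ is symmetric and $\Sigma(\zeta)\succeq T+\zeta\Phi(1/\delta)$. In particular, $\Sigma(\zeta)\succeq\Sigma(\delta)$, and $\Sigma(\zeta)\succ0$ for large $\zeta$. By continuity of the smallest eigenvalue, $\Sigma$ is nonsingular on $[\delta,\infty)$ exactly when $\Sigma(\delta)=T+Z\succ0$.
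\end{proof}

\begin{corollary}
Assume that $A_H,D_H\succ0$ and that $E$ has full row rank. If $\omega>1/2$, the GSS iteration converges for all symmetric positive semidefinite $P$, $Q$ and $R$. This includes the RGSS-I and RGSS-II iterations.
\end{corollary}
\begin{proof}
Since $Z_H\succ0$, Theorem \ref{th:indef}(i) applies.
\end{proof}

\begin{remark}
Wathen \cite{Wat} showed that a convergent symmetric splitting of a symmetric indefinite matrix must preserve its inertia. For symmetric $A$, $D$ and $T$, this gives the necessary condition $\Sigma(\omega)\succ0$. Theorem \ref{th:indef}(iii) shows that the exact condition is the same inertia requirement imposed on $\PP-\frac12\B$, after changing the sign of the last block row.
\end{remark}

\section{Convergence analysis of the inexact GSS iterative method}\label{sec:inexact}
Throughout this section $\omega>1/2$, $\widehat S$ is SPD, and $T$ is given by \eqref{Tinexact}. The symmetric case follows from Section \ref{sec:indef}.

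\begin{corollary}\label{cor:sym}
Assume that $A$ and $D$ are SPD, that $E$ has full row rank, that $P,Q\succeq0$, and that $\omega>1/2$. The inexact GSS iteration with SPD $\widehat S$ converges if and only if
\begin{equation}\label{symcrit}
\widehat S\succ E\big(\omega^2(\Lambda+\omega F)^{-1}-\delta^2(\Lambda+\delta F)^{-1}\big)E^T .
\end{equation}
In particular, it converges if $\widehat S\succ\frac12S_0$.
\end{corollary}
\begin{proof}
Here $T$ is symmetric, and \eqref{symcrit} is the condition $T+Z\succ0$. For $\lambda\ge0$, the function $\theta\mapsto\theta^2/(\lambda+\theta)$ has derivative at most $1$ on $(0,\infty)$. Diagonalizing $H^{-1/2}\Lambda H^{-1/2}$ therefore bounds the right-hand side of \eqref{symcrit} by $(\omega-\delta)S_0=\frac12S_0$.
\end{proof}

For nonsymmetric blocks, $T$ is in general nonsymmetric and Theorem \ref{th:indef} does not apply. We look for conditions of the form $\widehat S\succ\gamma S_c$, which place no restriction on the skew-symmetric parts of $A$ and $D$.

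Fix $c\ge0$. For $\Re\zeta>0$ and $\Re f>c$, define
\begin{equation}\label{Gdef}
v=\omega+\zeta+\omega\zeta f,\qquad
G(\zeta,f)=\frac{|\omega-\zeta|^2\,(\Re f-c)\,(-\Re v-c|v|^2)}{|1+\omega f|^2\,|1+\zeta f|^2},
\end{equation}
and put
\begin{equation}\label{gammadef}
G_*=\sup_{\Re\zeta=\delta,\ \Re f>c}G(\zeta,f),\qquad
\gamma_*(\omega,c)=\frac14+\sqrt{\frac1{16}+G_*}\,.
\end{equation}
Letting $\Re f\downarrow c$ shows that $G_*\ge0$, so $\gamma_*(\omega,c)\in[1/2,\infty]$.

The conformal bijections from $\Pi_{-c}$ onto the disc $\Delta=\{w:|w-\frac12|<\frac12\}$ are the maps
\begin{equation}\label{psi}
\psi_{f,\chi}(s)=\frac12+\frac\chi2\cdot\frac{s+2c-\bar f}{s+f}
=\frac{1+\chi}2-\frac{\chi\kappa}{s+f},\qquad |\chi|=1,\quad \kappa=\Re f-c>0 .
\end{equation}
The next lemma explains the role of $G$.

\begin{lemma}\label{lem:circle}
Let $\Re\zeta>0$, $\Re f>c$ and $g\in\R$. There is $\chi$ with $|\chi|=1$ and
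$g=\omega\psi_{f,\chi}(1/\omega)-\zeta\psi_{f,\chi}(1/\zeta)$ if and only if
\[
g\,\big(g-\Re(\omega-\zeta)\big)=G(\zeta,f).
\]
\end{lemma}
\begin{proof}
Put $\rho=\omega-\zeta$. We have
\[
(1+\omega f)(1+\zeta f)=1+fv,\qquad \frac{\omega^2}{1+\omega f}-\frac{\zeta^2}{1+\zeta f}=\frac{\rho v}{1+fv}.
\]
Hence
\[
\omega\psi_{f,\chi}(1/\omega)-\zeta\psi_{f,\chi}(1/\zeta)=\frac\rho2+\frac{\chi\rho}2\Big(1-\frac{2\kappa v}{1+fv}\Big).
\]
As $\chi$ varies, this describes a circle centered at $\rho/2$. The real number $g$ lies on it exactly when
\[
g^2-g\,\Re\rho=|\rho|^2\,\frac{\kappa^2|v|^2-\kappa\,(\Re v+|v|^2\Re f)}{|1+fv|^2}.
\]
Since $\Re f=\kappa+c$, the right-hand side equals $G(\zeta,f)$.
\end{proof}

The main step is to show that the maps \eqref{psi} are extremal among all problems, of any dimension.

\begin{lemma}\label{lem:pick}
Let $\omega>1/2$, $c\ge0$ and $H\succ c\Lambda$. For $0\ne z\in\CC^m$, put $\varphi(s)=z^*\Phi(s)z$ and $W=z^*S_cz$. Then every real value taken on $\Re\zeta\ge\delta$ by the function
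\[
g(\zeta)=\omega\varphi(1/\omega)-\zeta\varphi(1/\zeta)
\]
is at most $\gamma_*(\omega,c)\,W$.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to the boundary line.}
By Proposition \ref{prop:PR}, the rational function $\varphi$ has no pole in $\Re s\ge0$, and $\Re(1/\varphi(0))>0$. So $g$ is holomorphic on $\Pi_0$, and $g(\zeta)=-\zeta\varphi(0)+O(1)$ uniformly on $\Re\zeta\ge\delta$. In particular, $g$ is not constant.

The closed set
\[
\mathcal K=\{\zeta:\Re\zeta\ge\delta,\ g(\zeta)\in[0,\infty)\}
\]
contains $\omega$. On $\mathcal K$ we have $\zeta=-g(\zeta)/\varphi(0)+O(1)$. Taking real parts shows that $g$ is bounded on $\mathcal K$, and then that $\mathcal K$ is bounded. Hence $g$ attains a maximum $g_0$ over $\mathcal K$, at some point $\zeta_0$. By the open mapping theorem, no point of $\Pi_\delta$ can be a maximizer. Therefore $\Re\zeta_0=\delta$ and $g_0>g(\omega)=0$. It remains to bound $g_0$.

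\emph{Step 2: reduction to a conformal map.}
Put $s_1=1/\omega$, $s_2=1/\zeta_0$, $j_1=1/\varphi(s_1)$ and $j_2=1/\varphi(s_2)$. If $j_1=j_2$, then $g_0j_1=\omega-\zeta_0$. Taking real parts and using Proposition \ref{prop:PR} gives $g_0/W\le1/2$, which suffices.

Now let $j_1\ne j_2$. Then $1/\varphi$ is not constant, so by Proposition \ref{prop:PR} and the open mapping theorem it maps $\Pi_{-c}$ into $\Pi_{1/W}$. The Schwarz--Pick lemma gives
\[
d_{1/W}(j_1,j_2)\le d_{-c}(s_1,s_2)<1 .
\]
The function $\ell\mapsto d_\ell(j_1,j_2)$ is continuous and tends to $1$ as $\ell\uparrow\min\{\Re j_1,\Re j_2\}$. Hence $d_\ell(j_1,j_2)=d_{-c}(s_1,s_2)$ for some $\ell\ge1/W$ with $j_1,j_2\in\Pi_\ell$.

There is thus a conformal bijection $\Pi_{-c}\to\Pi_\ell$ taking $s_1,s_2$ to $j_1,j_2$. Compose it with $j\mapsto\ell/j$, which maps $\Pi_\ell$ onto $\Delta$. The result is a map $\psi_{f,\chi}$ that agrees with $\ell\varphi$ at $s_1$ and $s_2$. Since $\Re(\omega-\zeta_0)=1/2$, Lemma \ref{lem:circle} yields
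\[
\ell g_0\big(\ell g_0-\tfrac12\big)=G(\zeta_0,f)\le G_* .
\]
Therefore $g_0\le\gamma_*(\omega,c)/\ell\le\gamma_*(\omega,c)\,W$.
\end{proof}

\begin{theorem}\label{th:inexact}
Let $\omega>1/2$, $c\ge0$ and $0<\gamma<\infty$.
\begin{itemize}
\item[(i)] Assume that $\gamma\ge\gamma_*(\omega,c)$. Suppose that $E$ has full row rank, $P,Q\succeq0$, $A_H\succ c\alpha P$ and $D_H\succ c\beta Q$. Then the inexact GSS iteration converges for every symmetric $\widehat S$ with
\[
\widehat S\succ\gamma\big(B(A_H-c\alpha P)^{-1}B^T+C^T(D_H-c\beta Q)^{-1}C\big)=\gamma S_c .
\]
\item[(ii)] If $\gamma<\gamma_*(\omega,c)$, there are a standard problem with $n\le4$, $m=l=2$ and $H\succ c\Lambda$, and a diagonal $\widehat S\succ\gamma S_c$, for which $\vartheta(\GG)>1$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) If the iteration does not converge, Lemma \ref{lem:pencil} gives $z\ne0$ and $\zeta$ with $\Re\zeta\ge\delta$ and $\Sigma(\zeta)z=0$. By \eqref{Tinexact},
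\[
z^*\widehat Sz=\omega\varphi(1/\omega)-\zeta\varphi(1/\zeta).
\]
The left-hand side is real, so Lemma \ref{lem:pick} gives $z^*\widehat Sz\le\gamma z^*S_cz$. This is a contradiction.

(ii) By \eqref{gammadef}, there are $\zeta_0$ with $\Re\zeta_0=\delta$ and $f$ with $\Re f>c$ such that the equation
\[
g\,\big(g-\Re(\omega-\zeta_0)\big)=G(\zeta_0,f)
\]
has a simple real root $g_0>\gamma$. This remains true when $\zeta_0$ is moved slightly to the right, so we may assume $\Re\zeta_0>\delta$. By Lemma \ref{lem:circle}, some $\psi=\psi_{f,\chi}$ satisfies
\begin{equation}\label{g0}
g_0=\omega\psi(1/\omega)-\zeta_0\psi(1/\zeta_0).
\end{equation}

We now realize $\psi$ as the function $\varphi_0$ of Lemma \ref{lem:real}. If $\chi=-1$, take the scalars $F_0=f/\kappa$, $\Lambda_0=1/\kappa$ and $w_0=1$. Then $\varphi_0=\psi$ and $H_0-c\Lambda_0=1$. If $\chi\ne-1$, put $e=2/(1+\chi)$, so that $\Re e=1$ and $\bar e=\chi e$, and take
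\[
F_0=\mat{e&\sqrt\kappa\,|e|\\-\sqrt\kappa\,|e|&f-\kappa\bar e},\qquad \Lambda_0=\mat{0&0\\0&1},\qquad w_0=\mat{1\\0}.
\]
Then $H_0-c\Lambda_0=\diag(1,0)$ and $\det(s\Lambda_0+F_0)=e(s+f)$, and
\[
\varphi_0(s)=\frac{s+f-\kappa\bar e}{e(s+f)}=\psi(s).
\]

In both cases Lemma \ref{lem:real} gives standard problems with $S_c\to I_2$ as $\xi\to0$. Take $\widehat S=g_0I_2$. Then $\PP$ is nonsingular, and $\widehat S\succ\gamma S_c$ for small $\xi$. Moreover,
\[
\Sigma(\zeta)z_0=\big(g_0-\omega\varphi_\xi(1/\omega)+\zeta\varphi_\xi(1/\zeta)\big)z_0 .
\]
As $\xi\to0$, the scalar factor converges locally uniformly on $\Pi_0$. Its limit vanishes at $\zeta_0$ by \eqref{g0}, and equals $g_0\ne0$ at $\zeta=\omega$. By Hurwitz's theorem, $\Sigma$ is singular at a point of $\Pi_\delta$ for small $\xi$. Lemma \ref{lem:pencil} gives $\vartheta(\GG)>1$.
\end{proof}

It remains to describe how the best constant depends on $c$.

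\begin{theorem}\label{th:gamma}
Let $\omega>1/2$ and $c\ge0$.
\begin{itemize}
\item[(i)] $\gamma_*(\omega,0)=\infty$.
\item[(ii)] If $c>0$, then $\displaystyle\gamma_*(\omega,c)\le\frac12+\frac1{4c}\max\Big\{1,\frac1{2\omega-1}\Big\}$.
\item[(iii)] $\gamma_*(\omega,c)=1/2$ if and only if
\begin{equation}\label{cubic}
4(2\omega-1)\,c\,(1+\omega c)(1+2\omega c)\ge1 .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $f=1+i$ and $\zeta=\delta+it$, and let $t\to\infty$. Then $-\Re v=\omega t+O(1)$ and $|\omega-\zeta|^2/|1+\zeta f|^2\to1/2$. Hence $G(\zeta,f)\to\infty$.

(ii) Put $K=\max\{1,1/(2\omega-1)\}$. For $\Re\zeta=\delta$ and $\Re f>c$ we have
\[
|\omega-\zeta|\le K|\zeta|,\qquad |1+\zeta f|\ge|\zeta|\,\Re f,\qquad |1+\omega f|\ge1,
\]
and also
\[
\frac{\Re f-c}{(\Re f)^2}\le\frac1{4c},\qquad -\Re v-c|v|^2\le\frac1{4c}.
\]
Thus $G_*\le K^2/(16c^2)$, and the bound follows from \eqref{gammadef}.

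(iii) By (i) we may assume $c>0$. By \eqref{Gdef}, $\gamma_*(\omega,c)=1/2$ holds exactly when
\begin{equation}\label{vcond}
\Re v+c|v|^2\ge0\qquad\text{whenever }\Re\zeta=\delta\text{ and }\Re f>c .
\end{equation}
Put $p=\delta(1+\omega c)$ and
\[
q(X)=X+cX^2+4pc\,(p+\omega-X).
\]
The discriminant of $q$ is $1-8pc(1+2\omega c)$. It is nonpositive exactly when \eqref{cubic} holds.

Assume \eqref{cubic}, and write $v=X+iY$. The inequality in \eqref{vcond} is clear if $X\ge0$, so let $X<0$. Any two complex numbers satisfy $|w_1w_2|+\Re(w_1w_2)\ge2\,\Re w_1\,\Re w_2$, because $|w_1w_2|\ge\Re(w_1\bar w_2)$. Applied to $v-\omega=\zeta(1+\omega f)$, this gives
\[
|v-\omega|\ge2p+\omega-X>0 .
\]
Squaring yields $Y^2\ge4p(p+\omega-X)$. Hence $X+c|v|^2\ge q(X)\ge0$, which proves \eqref{vcond}.

Assume now that \eqref{cubic} fails. Then $4pc<1$, and $q$ is negative at its minimizer $X_0=(4pc-1)/(2c)<0$. Choose
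\[
t=\sqrt{(p+\omega-X_0)/p},\qquad \zeta=\delta(1+it),\qquad f=c+it(1+\omega c)/\omega .
\]
Then $v=\omega+p(1+it)^2$, so $\Re v=X_0$ and $(\Im v)^2=4p(p+\omega-X_0)$. Thus $\Re v+c|v|^2=q(X_0)<0$. This strict inequality persists when $\Re f$ is increased slightly, so \eqref{vcond} fails.
\end{proof}

\begin{remark}
If $\Lambda=0$, then $S_c=S_0$ for every $c$, and we obtain the Uzawa-type condition $\widehat S\succ\frac12S_0$; compare \cite{BPV}. By Corollary \ref{cor:sym}, the same condition suffices for every $\Lambda\succeq0$ if $A$ and $D$ are symmetric. Theorems \ref{th:inexact}(ii) and \ref{th:gamma}(i) show that no fixed multiple of $S_0$ suffices once arbitrary shifts and nonsymmetric blocks are both allowed. The constant $1/2$ is restored by passing from $H$ to $H-c\Lambda$, and \eqref{cubic} says exactly how large $c$ must be.
\end{remark}

\section{Discussion on the admissible parameters}\label{sec:param}
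We record three consequences for the choice of $\alpha$, $\beta$, $\tau$ and $\omega$.

First, let the shifts be SPD. Since $\sqrt{L^2+4LM}\le L+2M$, Theorem \ref{th:threshold} gives convergence for every positive
\[
\omega\ge\frac12-\frac1{L+3M}.
\]
The constants $L$ and $M$ tend to zero as $\alpha,\beta,\tau\to\infty$, and every $\omega>0$ is admissible once $L+3M\le2$. For $L=M=1$, the exact worst-case range is $\omega\ge\sqrt5/10\approx0.224$, and for symmetric blocks it is $\omega>0$.

Second, the value $c=1/(8\omega-4)$ satisfies \eqref{cubic} for every $\omega>1/2$. Take $P=A_H$, $Q=D_H$ and $\alpha=\beta<8\omega-4$. Then $S_c=S_0/(1-c\alpha)$, and the inexact iteration converges for every symmetric
\[
\widehat S\succ\frac12\Big(1-\frac\alpha{8\omega-4}\Big)^{-1}\big(BA_H^{-1}B^T+C^TD_H^{-1}C\big),
\]
however large the skew-symmetric parts of $A$ and $D$ are. For the values $\alpha=0.01$ and $\omega=30$, which occur in the experiments of \cite{AK}, the scalar factor is less than $0.50003$.

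Third, for any $P,Q\succeq0$, the inequality $H\succ c\Lambda$ holds for some $c>0$. For $\omega>1/2$, Theorems \ref{th:inexact}(i) and \ref{th:gamma}(ii) then give an explicit scaling that makes any SPD approximation $\widehat S$ admissible.

\section{Concluding remarks}\label{sec:conc}
We have strengthened the convergence theorem of \cite{AK} for DSPPs with $A_H,D_H\succ0$ and $[B~~C^T]$ of full row rank. For SPD shifts, the bound $\omega\ge1/2$ is replaced by the smaller threshold $\omega_*$, which is optimal in terms of $L$ and $M$. For $\omega>1/2$, the first two shifts may be semidefinite and the third symmetric indefinite, with the optimal constant $3/4$ in general and an exact criterion for symmetric blocks. In the same range of $\omega$, the best constant in the condition $\widehat S\succ\gamma S_c$ for the inexact iteration is $\gamma_*(\omega,c)$.

These results decide convergence of the stationary iterations. They do not estimate convergence rates or GMRES iteration counts. The inexact iteration with nonsymmetric blocks and $\omega\le1/2$ is not treated here.

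\begin{thebibliography}{99}
\bibitem{AK} S.~S. Ahmad and P.~Khatun. A class of generalized shift-splitting preconditioners for double saddle point problems. arXiv:2408.11750, 2024.

\bibitem{AKpess} S.~S. Ahmad and P.~Khatun. A robust parameterized enhanced shift-splitting preconditioner for three-by-three block saddle point problems. \emph{J. Comput. Appl. Math.}, 459:116358, 2025.

\bibitem{BW} Z.-Z. Bai and Z.-Q. Wang. On parameterized inexact Uzawa methods for generalized saddle point problems. \emph{Linear Algebra Appl.}, 428:2900--2932, 2008.

\bibitem{BYS} Z.-Z. Bai, J.-F. Yin, and Y.-F. Su. A shift-splitting preconditioner for non-Hermitian positive definite matrices. \emph{J. Comput. Math.}, 24:539--552, 2006.

\bibitem{BUG} S.~Banert, M.~Upadhyaya, and P.~Giselsson. The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998, 2023.

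\bibitem{BWY} R.~E. Bank, B.~D. Welfert, and H.~Yserentant. A class of iterative methods for solving saddle point problems. \emph{Numer. Math.}, 56:645--666, 1990.

\bibitem{BGL} M.~Benzi, G.~H. Golub, and J.~Liesen. Numerical solution of saddle point problems. \emph{Acta Numer.}, 14:1--137, 2005.

\bibitem{BS} M.~Benzi and V.~Simoncini. On the eigenvalues of a class of saddle point matrices. \emph{Numer. Math.}, 103:173--196, 2006.

\bibitem{BG} S.~Bradley and C.~Greif. Eigenvalue bounds for double saddle-point systems. \emph{IMA J. Numer. Anal.}, 43:3564--3592, 2023.

\bibitem{BPV} J.~H. Bramble, J.~E. Pasciak, and A.~T. Vassilev. Uzawa type algorithms for nonsymmetric saddle point problems. \emph{Math. Comp.}, 69:667--689, 2000.

\bibitem{CDN} Y.~Cao, J.~Du, and Q.~Niu. Shift-splitting preconditioners for saddle point problems. \emph{J. Comput. Appl. Math.}, 272:239--250, 2014.

\bibitem{CLY} Y.~Cao, S.~Li, and L.-Q. Yao. A class of generalized shift-splitting preconditioners for nonsymmetric saddle point problems. \emph{Appl. Math. Lett.}, 49:20--27, 2015.

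\bibitem{CW} L.~Chen and Y.~Wu. Convergence analysis for a class of iterative methods for solving saddle point systems. arXiv:1710.03409, 2017.

\bibitem{Con} J.~B. Conway. \emph{Functions of One Complex Variable I}. Springer, New York, second edition, 1978.

\bibitem{Gar} J.~B. Garnett. \emph{Bounded Analytic Functions}. Academic Press, New York, 1981.

\bibitem{HWXC} Z.-G. Huang, L.-G. Wang, Z.~Xu, and J.-J. Cui. Parameterized generalized shift-splitting preconditioners for nonsymmetric saddle point problems. \emph{Comput. Math. Appl.}, 75:349--373, 2018.

\bibitem{KT} P.~P. Khargonekar and A.~Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. \emph{IEEE Trans. Automat. Control}, 30:1005--1013, 1985.

\bibitem{MCJH} Y.~Ma, X.~Cai, B.~Jiang, and D.~Han. Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM. arXiv:2301.02984, 2023.

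\bibitem{SMH} D.~K. Salkuyeh, M.~Masoudi, and D.~Hezari. On the generalized shift-splitting preconditioner for saddle point problems. \emph{Appl. Math. Lett.}, 48:55--61, 2015.

\bibitem{Wat} A.~Wathen. A note on indefinite matrix splitting and preconditioning. arXiv:2412.01554, 2024.

\bibitem{Zul} W.~Zulehner. Analysis of iterative methods for saddle point problems: a unified approach. \emph{Math. Comp.}, 71:479--505, 2002.
\end{thebibliography}
\end{document}
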